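# Second-Order Necessary Conditions in Optimal Control with Arbitrary Closed Control and Target Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study local minima of the Mayer problem with $C^2$ data and bounded measurable controls, when both the control set $U$ and the target $K$ are arbitrary closed sets. No constraint qualification is imposed. Take a square integrable critical direction along which $U$ has an integrable second-order adjacent tangent, and a corresponding second-order contingent vector to $K$. We prove that one nonzero multiplier satisfies the minimum principle, the transversality condition with the directional limiting normal cone, and a second-order inequality containing the curvature terms of both sets. The multiplier may depend on the vector chosen for $K$, and in general this cannot be avoided. For final point equalities and inequalities the integrability assumption can be dropped as well. The main tool is a theorem that separates, up to a quadratic error, a small piece of the reachable set from a prescribed point of a nonconvex set.**

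## I. INTRODUCTION

Let $U\subset\mathbb R^m$ and $K\subset\mathbb R^k$ be *arbitrary nonempty closed sets*, let $x_0\in\mathbb R^n$, and consider the problem

$$\text{Minimize}\quad \varphi(x(1)) \tag{1}$$

$$F(x(1))\in K \tag{2}$$

$$\dot x(t)=f(x(t),u(t)),\quad x(0)=x_0,\quad u(t)\in U\ \text{ a.e. in }[0,1]. \tag{3}$$

Throughout, $\varphi:\mathbb R^n\to\mathbb R$, $F:\mathbb R^n\to\mathbb R^k$ and $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ are of class $C^2$.

Frankowska [12], building on [13], treated the case where $U$ is compact and (2) has the form $g(x(1))\le0$, $h(x(1))=0$. Given an $L^1$-local minimizer $(\bar x,\bar u)$ and a bounded critical direction $(y,u)$, her Theorem 1 provides a multiplier for which $\frac12\Omega+\int_0^1\Upsilon\,dt\ge0$. Here $\Omega$ is the second variation and $\Upsilon$ measures the curvature of $U$. Besides a growth condition on $f$, that theorem has three assumptions.

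- **(A1)** Zero is interior to the image under $h'(\bar x(1))$ of the set reached at time 1 by $\dot y\in f_x(\bar x,\bar u)y+f(\bar x,U)-f(\bar x,\bar u)$, $y(0)=0$.
- **(A2)** $\operatorname{dist}(\bar u(t)+\delta u(t),U)=O(\delta^2)$ uniformly in $t$.
- **(A3)** The second-order adjacent sets to $U$ at $(\bar u(t),u(t))$ have an essentially bounded selection.

Whether (A1) is needed was left open in [12]. We show that the inequality holds without any of the three (Corollary 1). Our main result, Theorem 1, goes further and gives up the description of the target by equalities and inequalities. The set $K$ may have empty interior, reentrant corners or a Cantor structure. Only an integrable version of (A3) is retained, and the curvature of $K$ enters through any prescribed second-order contingent vector.

For final point equalities and inequalities, several conditions without qualification assumptions are known. Osmolovskii [18] considers sets $U$ given by regular inequalities. Deng [9] considers convex $U$, under $L^2$ versions of (A2) and (A3). Warga [21] and Deng and Zhang [10] allow general $U$ and use directions of needle type. Ioffe [16] combines tangent and needle directions for strong minima under state constraints. The inverse mapping method of [12] was extended to state constraints in [14].

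For an arbitrary closed target, the first-order theory goes back to Clarke and Mordukhovich, see [20]. The closest second-order results that we know concern mathematical programming. Arutyunov and Pereira [1] obtained conditions with a curvature term for an arbitrary closed set, without normality assumptions. Gfrerer, Ye and Zhou [15] obtained conditions with directional normal cones under directional constraint qualifications. The form of our target term follows these works.

The control problem has an additional difficulty. The term $\Upsilon$ requires *one* multiplier for *all* second-order tangents to the nonconvex set $U$. The set of multipliers is itself nonconvex, so a minimax argument does not provide it, and the analogous statement for $K$ is false (Example 2). Arguments based on Brouwer's theorem need continuous approximations of $K$. These may not exist, and the Clarke tangent cone is in general no substitute for them, see [5], [17]. We use instead a separation theorem on the metric space of controls, proved by dilating the target about one of its points.

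Section II collects definitions and tools. Section III contains the results and three examples. The separation theorem is established in Section IV and applied in Section V.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $^*$ for transposition, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^1$ and $L^\infty$ on $[0,1]$, $\chi_A$ for the characteristic function of $A$, and $\overline{co}\,A$ for its closed convex hull.

A pair $(x,u)$ is *admissible* if $x$ is absolutely continuous, $u\in L^\infty$, and (2), (3) hold. Let $0<R<\infty$. In the spirit of [6], an admissible $(\bar x,\bar u)$ is called a *local minimizer of radius $R$* if, for some $\varepsilon>0$, every admissible $(x,u)$ with
$$\|u-\bar u\|_\infty\le R,\qquad \|u-\bar u\|_1<\varepsilon$$
satisfies $\varphi(x(1))\ge\varphi(\bar x(1))$. An $L^\infty$-local minimizer has this property for some $R$, and an $L^1$-local minimizer has it for all $R$.

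Let $A$ be a closed subset of a Euclidean space and $z\in A$. The *adjacent* tangent sets of first and second order are
$$T^\flat_A(z)=\{d:\operatorname{dist}(z+\delta d,A)=o(\delta)\},$$
$$T^{\flat(2)}_A(z,d)=\{w:\operatorname{dist}(z+\delta d+\delta^2w,A)=o(\delta^2)\},$$
where $\delta\to0+$. Requiring these estimates only along some sequence $\delta_i\to0+$ defines the larger *contingent* sets $T_A(z)$ and $T^{(2)}_A(z,d)$. Directly from the definition,
$$\theta^2\,T^{\flat(2)}_A(z,d)\subset T^{\flat(2)}_A(z,\theta d)\qquad\forall\,\theta\ge0. \tag{4}$$

If $z$ is a nearest point of $A$ to $z'$, the nonnegative multiples of $z'-z$ are *proximal normals* at $z$. The *limiting normal cone* $N_A(z)$ consists of the limits of proximal normals at points $z_i\to z$. The map $N_A$ has closed graph, agrees with the usual normal cone when $A$ is convex, and satisfies $N_{A\times B}=N_A\times N_B$, see [19, Chapter 6].

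The *directional limiting normal cone* $N_A(z;d)$ consists of the limits of $\lambda_i\in N_A(z_i)$, where $z_i\in A$ and $(z_i-z)/\delta_i\to d$ for some $\delta_i\to0+$, see [15]. It is a closed subcone of $N_A(z)$.

The set $A$ is *prox-regular* at $z$ if there is $c\ge0$ such that, for all $z',z''\in A$ near $z$,
$$\langle\lambda,z''-z'\rangle\le c|\lambda||z''-z'|^2\qquad\forall\,\lambda\in N_A(z'). \tag{5}$$
Convex sets and $C^2$ submanifolds are prox-regular.

We shall use three classical results.

*Ekeland's principle* [11]. Let $\Psi\ge0$ be continuous on a complete metric space with distance $\rho$. For every point $a_0$ and every $\varepsilon>0$ there is $\hat a$ such that $\varepsilon\rho(\hat a,a_0)\le\Psi(a_0)$ and $\Psi(a)\ge\Psi(\hat a)-\varepsilon\rho(a,\hat a)$ for all $a$.

*Lyapunov's theorem* [2, Chapter 8]. If $\gamma:[0,1]\to\mathbb R^N$ is integrable and $\tau\in[0,1]$, then $\int_A\gamma=\tau\int_0^1\gamma$ for some measurable $A$.

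*Measurable selections* [2, Chapter 8]. A closed-valued map from $[0,1]$ to $\mathbb R^N$ with Lebesgue–Borel measurable graph has a measurable domain. On this domain it has a sequence of measurable selections that is dense in each of its values.

## III. MAIN RESULTS

Fix a local minimizer $(\bar x,\bar u)$ of radius $R$. Put $[t]=(\bar x(t),\bar u(t))$, $\bar z=F(\bar x(1))$ and
$$U(t)=\{u\in U:|u-\bar u(t)|\le R\}.$$
Let $\mathcal U$ be the set of measurable $u$ with $u(t)\in U(t)$ a.e. For an $L^1$-local minimizer and compact $U$ one may take $U(t)=U$.

For $\mu=(\alpha,\lambda)\in\mathbb R\times\mathbb R^k$ set
$$\mathcal H(x,u,p)=\langle p,f(x,u)\rangle,\qquad l(x,\mu)=\alpha\varphi(x)+\langle\lambda,F(x)\rangle,$$
and let $p=p_\mu$ solve
$$-\dot p(t)=f_x[t]^*p(t),\qquad p(1)=l_x(\bar x(1),\mu). \tag{6}$$
The symbols $\mathcal H_u[t]$, $\mathcal H_{uu}[t]$ and $\mathcal H''[t]$ denote partial derivatives and the Hessian of $\mathcal H(\cdot,\cdot,p(t))$ at $[t]$. They are linear in $\mu$. The *minimum principle* reads
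$$\mathcal H(\bar x(t),\bar u(t),p(t))=\min_{u\in U(t)}\mathcal H(\bar x(t),u,p(t))\quad\text{a.e.} \tag{7}$$

Our directions have a tangent part, as in [12], and an optional needle part, as in [21], [10], [16]. Let $\nu=\{(a_j,\hat u_j)\}_j$ be a finite, possibly empty, family with $0\le a_j\in L^\infty$ and $\hat u_j\in\mathcal U$. Define
$$\Delta f[t]=\sum_j a_j(t)\big(f(\bar x(t),\hat u_j(t))-f[t]\big),$$
and define $\Delta f_x[t]$ in the same way with $f_x$ in place of $f$. A *direction* is a triple $\xi=(y,u,\nu)$ such that $u\in L^2([0,1],\mathbb R^m)$ and
$$\dot y=f_x[t]y+f_u[t]u+\Delta f[t],\quad y(0)=0,\quad u(t)\in T^\flat_U(\bar u(t))\ \text{ a.e.} \tag{8}$$
We associate with it
$$d_0=\varphi'(\bar x(1))y(1),\qquad d=F'(\bar x(1))y(1),\qquad T^2(t)=T^{\flat(2)}_U(\bar u(t),u(t)).$$
The direction is *critical* if $d_0\le0$ and $d\in T_K(\bar z)$. As in [12], $V^2(\bar u,u)$ is the set of measurable $v$ such that $v(t)\in T^2(t)$ a.e. and $f_u[\cdot]v(\cdot)$ is integrable. With $\inf\emptyset=+\infty$, define
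$$\Upsilon(u(t),p(t))=\inf\{\mathcal H_u[t]v:v\in T^2(t)\},$$
$$\Omega(\xi,\mu)=y(1)^*l_{xx}(\bar x(1),\mu)y(1)+\int_0^1\Big((y,u)^*\mathcal H''[t](y,u)+2\langle p,\Delta f_x[t]y\rangle\Big)dt.$$
When $\nu$ is empty, these are the quantities of [12].

*Lemma 1:* Let $\xi$ be a direction and let $\mu$ satisfy (7). Then $\alpha d_0+\langle\lambda,d\rangle\ge0$. If equality holds, then a.e.
$$\mathcal H_u[t]u(t)=0,\qquad q_\mu(t):=\Upsilon(u(t),p(t))+\tfrac12u(t)^*\mathcal H_{uu}[t]u(t)\ge0.$$

*Proof.* By (6) and (8),
$$\alpha d_0+\langle\lambda,d\rangle=\langle p(1),y(1)\rangle=\int_0^1\big(\mathcal H_u[t]u(t)+\langle p(t),\Delta f[t]\rangle\big)dt.$$
Both terms of the integrand are nonnegative by (7), so both vanish a.e. in case of equality. For $v\in T^2(t)$, compare $\bar u(t)$ in (7) with points $\bar u(t)+\delta u(t)+\delta^2v+o(\delta^2)$ of $U(t)$. Taylor's formula gives $\mathcal H_u[t]v+\frac12u(t)^*\mathcal H_{uu}[t]u(t)\ge0$. ∎

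For a critical direction $\xi$, let $\Lambda(\xi)$ be the set of all $\mu=(\alpha,\lambda)\ne0$ satisfying (7) and
$$\alpha\ge0,\qquad\lambda\in N_K(\bar z;d),\qquad\alpha d_0=\langle\lambda,d\rangle=0. \tag{9}$$
This set depends on $\xi$ only through $y(1)$, and $\Lambda(\xi)\cup\{0\}$ is a closed cone. Replacing $N_K(\bar z;d)$ by $\overline{co}\,N_K(\bar z;d)$ gives a larger set $\Lambda^c(\xi)$. By Lemma 1,
$$Q(\xi,\mu):=\frac12\Omega(\xi,\mu)+\int_0^1\Upsilon(u(t),p(t))\,dt$$
is well defined in $(-\infty,+\infty]$ for every $\mu\in\Lambda^c(\xi)$.

***Theorem 1:*** Let $(\bar x,\bar u)$ be a local minimizer of radius $R$ for (1)–(3), and let $\xi$ be a critical direction with $V^2(\bar u,u)\ne\emptyset$. Then for every $w\in T^{(2)}_K(\bar z,d)$ there exists $\mu=(\alpha,\lambda)\in\Lambda(\xi)$ such that $\Upsilon(u,p)$ is integrable and
$$\frac12\Omega(\xi,\mu)+\int_0^1\Upsilon(u(t),p(t))\,dt\ \ge\ \langle\lambda,w\rangle. \tag{10}$$
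If $K$ is prox-regular at $\bar z$, then $\mu$ can be chosen so that (10) also holds with every element of $T^{\flat(2)}_K(\bar z,d)$ in place of $w$.

*Remark 1:* (a) The zero direction and $w=0$ give the minimum principle with the limiting transversality condition.

(b) For convex $K$, the last assertion yields the support function term familiar from mathematical programming [4].

(c) If $Q(\xi,\mu)<\langle\lambda,w\rangle$ for all $\mu\in\Lambda(\xi)$ with $\alpha=0$, then the multiplier of Theorem 1 is normal. This test does not require the absence of abnormal first-order multipliers.

The integrability assumption can be removed at a small price.

***Theorem 2:*** Let $(\bar x,\bar u)$ be a local minimizer of radius $R$, let $\xi$ be a critical direction with $T^2(t)\ne\emptyset$ a.e., and let $w\in T^{(2)}_K(\bar z,d)$. Then
$$\sup\{Q(\xi,\mu)-\langle\lambda,w\rangle:\mu\in\Lambda(\xi),\ |\mu|=1\}\ge0,$$
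and $Q(\xi,\mu)\ge\langle\lambda,w\rangle$ for some $\mu\in\Lambda^c(\xi)$.

We now return to the constraints of [12]. Inequalities that hold on a whole neighborhood of $\bar x(1)$ can be discarded and given zero multipliers. We may therefore assume that $g(\bar x(1))=0$.

***Corollary 1:*** Let $F=(g,h)$ and $K=(-\infty,0]^{k_1}\times\{0\}\subset\mathbb R^{k_1+k_2}$. Let $(\bar x,\bar u)$ be a local minimizer of radius $R$ with $g(\bar x(1))=0$. For every critical direction $\xi$ there is a nonzero $\mu\in[0,\infty)^{1+k_1}\times\mathbb R^{k_2}$ satisfying (7) and
$$\frac12\Omega(\xi,\mu)+\int_0^1\Upsilon(u(t),p(t))\,dt\ge0.$$
The integral is well defined in $(-\infty,+\infty]$, and it is finite if $V^2(\bar u,u)\ne\emptyset$.

Thus [12, Theorem 1] holds without (A1) and (A2), and (A3) serves only to make the integral finite. The first-order condition on the Clarke tangent cone used there is a consequence of (7).

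In the examples below, $x_0=0$, $(\bar x,\bar u)=(0,0)$ and $\nu$ is empty.

*Example 1:* Here Theorem 1 finds the threshold of optimality for an abnormal problem with a fractal target. Let $\mathcal C$ be the ternary Cantor set, $c\ge0$, $F(x)=x$, $\varphi(x)=-x_1$, and
$$f(x,u)=(u_1,\ u_2-x_1^2,\ x_1^3),\qquad U=\{(s,s^2),(s,2s^2):|s|\le1\},$$
$$K=\{(s,\ cs^2+|\tau|,\ \tau):s\in\mathcal C,\ \tau\in\mathbb R\}.$$
Take $u(t)=(\cos t,0)$ and $y(t)=(\sin t,0,0)$. Then $T^2(t)=\mathbb R\times\{\cos^2t,2\cos^2t\}$. The sequence $\delta_i=3^{-i}/\sin1$ shows that $w=(0,c\sin^21,0)\in T_K^{(2)}(0,d)$.

Varying $\tau$ shows that all proximal normals to $K$, and hence all limiting ones, satisfy $|\lambda_3|\le|\lambda_2|$. For $\mu\in\Lambda(\xi)$, (9) gives $\alpha=\lambda_1=0$ and (7) gives $\lambda_2\ge0$. Therefore $\lambda_2>0$, and (10) becomes
$$\int_0^1(\cos^2t-\sin^2t)\,dt\ge c\sin^21,\qquad\text{that is,}\quad c\le\cot1.$$

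Conversely, let $c<\cot1$. Every admissible trajectory satisfies
$$J:=\int_0^1(\dot x_1^2-x_1^2)\,dt\le x_2(1)\le cx_1(1)^2+\|x_1\|_\infty^3.$$
Since $x_1(t)^2\le t\int_0^t\dot x_1^2$, we have $J\ge\frac12\|x_1\|_\infty^2$ and
$$J-x_1(1)^2\cot1=\int_0^1(\dot x_1-x_1\cot t)^2dt\ge0.$$
Hence $\frac12(1-c\tan1)\|x_1\|_\infty^2\le\|x_1\|^3_\infty$. This forces $x_1\equiv0$ for controls near $0$ in $L^1$, so $\bar u$ is locally optimal.

Limiting normals are essential here. Away from $z_3=0$, the set $K$ lies on the smooth surface $z_2=cz_1^2+|z_3|$. Thus all four vectors $(0,\pm1,\pm1)$ belong to $N_K(0)$, and the Clarke normal cone $\overline{co}\,N_K(0)$ contains $(0,0,\pm1)$. With $\alpha=0$, one of these two vectors satisfies (7) and (10), whatever $c$, $\xi$ and $w$ are.

If the final constraint is replaced by $h(x):=x_2-cx_1^2=0$, then $h'(0)$ is onto and (A1) fails. This is the case singled out at the end of [12]. Corollary 1 again gives $c\le\cot1$.

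*Example 2:* The multiplier must be allowed to depend on $w$. Let $f=(0,u)$, $U=[-1,1]$, $\varphi(x)=x_2$, $F(x)=x$ and $K=\{z\in\mathbb R^2:z_2\ge-|z_1|\}$. Then $\bar u$ is optimal. For the zero direction, $\Lambda(\xi)$ consists of the positive multiples of $(\alpha,\lambda)=(1,(\pm1,-1))$, and $Q=0$. None of them satisfies (10) for both $w=(1,0)$ and $w=(-1,0)$, although the segment joining these vectors lies in $T^{\flat(2)}_K(0,0)$.

*Example 3:* Contingent sets are allowed for $K$ but not for $U$. Let $f=(u,u^2)$, $\varphi(x)=x_2-2x_1^2$, $F(x)=x_1$, and
$$U=\{0\}\cup\{16^{-i}:i\ge0\},\qquad K=\{0\}\cup\{4\cdot16^{-i}:i\ge1\}.$$
If $x_1(1)=4s$ with $s=16^{-i}$, then integrating $(u-s)(u-16s)\ge0$ gives $x_2(1)\ge52s^2>2x_1(1)^2$. So $\bar u$ is optimal. The function $u\equiv1$ is contingent to $U$, gives $d_0=0$ and $d=1$, and $T_U^{(2)}(0,1)=T^{(2)}_K(0,1)=\mathbb R$. With $T_U^{(2)}$ in the definition of $\Upsilon$, the left side of (10) would equal $-\infty$ for $\lambda\ne0$ and $-\alpha<0$ for $\lambda=0$.

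## IV. A SEPARATION THEOREM

Using cut-off functions, we assume from now on that $f$, $\varphi$ and $F$ have compact supports. We leave them unchanged for $x$ near $\bar x([0,1])$ and $|u|\le\|\bar u\|_\infty+R+1$. By Gronwall's lemma, the trajectories of controls in $\mathcal U$ that are close to $\bar u$ in $L^1$ are not affected. Hence neither local minimality nor any object of Section III changes.

With the $L^1$ distance, $\mathcal U$ is a complete metric space of diameter at most $2R$. Let $G=(\varphi,F)$. For $u\in\mathcal U$, let $x_u$ be the trajectory of (3), and let the matrix $M_u$ solve
$$-\dot M_u=M_uf_x(x_u,u),\qquad M_u(1)=G'(x_u(1)).$$
In particular $p_\mu=M_{\bar u}^*\mu$. Define
$$E(u)=G(x_u(1)),\qquad D(u,u')=\int_0^1M_u\big(f(x_u,u')-f(x_u,u)\big)dt.$$

*Lemma 2:* The maps $u\mapsto x_u$ and $u\mapsto M_u$ are Lipschitz from $\mathcal U$ to the supremum norm. There is $C>0$ such that, for all $u,u'\in\mathcal U$,
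$$|E(u')-E(u)|\le C\|u'-u\|_1,\qquad|E(u')-E(u)-D(u,u')|\le C\|u'-u\|_1^2.$$

*Proof.* The Lipschitz estimates follow from Gronwall's lemma. The difference $\eta=x_{u'}-x_u$ satisfies
$$\dot\eta=f_x(x_u,u)\eta+f(x_u,u')-f(x_u,u)+\varrho,\qquad|\varrho|\le C_1\big(|\eta|^2+|\eta||u'-u|\big).$$
Integrating $\frac d{dt}(M_u\eta)$ gives $G'(x_u(1))\eta(1)=D(u,u')+O(\|u'-u\|_1^2)$. Taylor's formula for $G$ completes the proof. ∎

*Lemma 3:* For $u,u',u^0\in\mathcal U$ and $\tau\in[0,1]$ there is $u^\tau\in\mathcal U$ such that
$$D(u,u^\tau)=\tau D(u,u'),\qquad\|u^\tau-u\|_1=\tau\|u'-u\|_1,$$
$$\|u^\tau-u^0\|_1=(1-\tau)\|u-u^0\|_1+\tau\|u'-u^0\|_1.$$

*Proof.* Apply Lyapunov's theorem to the vector function formed by the integrand of $D(u,u')$, by $|u'-u|$ and by $|u'-u^0|-|u-u^0|$. Take $u'$ on the resulting set and $u$ elsewhere. ∎

The next theorem is related to the drop theorem of Daneš [8] and to the multidirectional mean value inequality of Clarke and Ledyaev [7], both of which compare a point with a convex set. Here the convex set is replaced by a piece of the reachable set, which need be neither convex nor closed.

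***Theorem 3:*** Let $u^0\in\mathcal U$, $r>0$ and $X=\{u\in\mathcal U:\|u-u^0\|_1\le r\}$. Let $S\subset\mathbb R^{1+k}$ be closed and disjoint from $E(X)$. Then for every $z\in S$ there are $\zeta\in S$ and a unit vector $\mu\in N_S(\zeta)$ such that
$$|\zeta-z|\le2|E(u^0)-z|+2Cr, \tag{11}$$
$$\langle\mu,z\rangle\le\langle\mu,\zeta\rangle\le\langle\mu,E(u)\rangle+4Cr^2\qquad\forall\,u\in X, \tag{12}$$
where $C$ is the constant of Lemma 2.

*Proof.* Translating $E$ and $S$, we may assume that $z=0$. Put $L=|E(u^0)|+Cr$, so that $|E|\le L$ on $X$. The space $[0,\infty)\times X$ is complete for the distance $|\sigma-\sigma'|+\|u-u'\|_1$. Define on it the continuous function
$$\psi(\sigma,u)=\operatorname{dist}(E(u),e^\sigma S).$$
Since $0\in S$, we have $\psi\le L$. By assumption, $\psi(0,u)>0$ for all $u\in X$.

*Step 1.* Fix $\varepsilon>0$. We claim that there is $(\hat\sigma,\hat u)$ with $\hat\sigma>0$, $\hat\psi:=\psi(\hat\sigma,\hat u)>0$ and
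$$\psi(\sigma,u)\ge\hat\psi-\varepsilon\big(\hat\sigma-\sigma+\|u-\hat u\|_1\big)\qquad\forall\,\sigma\in[0,\hat\sigma],\ u\in X. \tag{13}$$

Let $Z=\{\psi=0\}$. If $Z$ is empty, apply Ekeland's principle to $\psi$, starting from $(1+L/\varepsilon,u^0)$. The resulting point has $\hat\sigma\ge1$, which proves the claim.

Suppose that $Z\ne\emptyset$. Put $b=1+L/\varepsilon$. Apply Ekeland's principle, with constant $1/(2b)$, to the function $(\sigma,u)\mapsto\sigma$ on the closed set $Z$. We obtain $(\sigma_1,u_1)\in Z$ such that
$$\sigma\ge\sigma_1-\frac1{2b}\big(|\sigma-\sigma_1|+\|u-u_1\|_1\big)\qquad\forall\,(\sigma,u)\in Z. \tag{14}$$
Necessarily $\sigma_1>0$. Choose $s>0$ with $bs<\sigma_1$. Since $e^{-s}E(u_1)\in e^{\sigma_1-s}S$, we have $\psi(\sigma_1-s,u_1)\le Ls$.

Now apply Ekeland's principle, with constant $\varepsilon$, to $\psi$ on $[0,\sigma_1-s]\times X$, starting from $(\sigma_1-s,u_1)$. The resulting point $(\hat\sigma,\hat u)$ satisfies (13). Its distance from $(\sigma_1,u_1)$ is at most $s+Ls/\varepsilon=bs$, so $\hat\sigma>0$. If it belonged to $Z$, then (14) would give $\hat\sigma\ge\sigma_1-s/2$, contrary to $\hat\sigma\le\sigma_1-s$. Thus $\hat\psi>0$, and the claim follows.

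*Step 2.* Let $\hat\zeta$ be a nearest point of $e^{\hat\sigma}S$ to $E(\hat u)$, and set
$$\mu_\varepsilon=(E(\hat u)-\hat\zeta)/\hat\psi,\qquad\zeta_\varepsilon=e^{-\hat\sigma}\hat\zeta.$$
Then $\mu_\varepsilon$ is a unit proximal normal to $S$ at $\zeta_\varepsilon$, and $|\zeta_\varepsilon|\le|\hat\zeta|\le2L$. For $0<\tau<\hat\sigma$, (13) yields
$$|E(\hat u)-e^{-\tau}\hat\zeta|\ge\psi(\hat\sigma-\tau,\hat u)\ge\hat\psi-\varepsilon\tau.$$
Differentiating at $\tau=0$ gives $\langle\mu_\varepsilon,\hat\zeta\rangle\ge-\varepsilon$. Consequently,
$$\langle\mu_\varepsilon,\zeta_\varepsilon\rangle\ge-\varepsilon,\qquad\langle\mu_\varepsilon,E(\hat u)-\zeta_\varepsilon\rangle=\hat\psi+(1-e^{-\hat\sigma})\langle\mu_\varepsilon,\hat\zeta\rangle\ge-\varepsilon. \tag{15}$$

Next let $u\in X$. For $\tau\in(0,1]$, let $u^\tau$ be given by Lemma 3 for the triple $(\hat u,u,u^0)$. Then $u^\tau\in X$, and by Lemma 2
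$$E(u^\tau)=E(\hat u)+\tau D(\hat u,u)+O(\tau^2).$$
By (13), $|E(u^\tau)-\hat\zeta|\ge\hat\psi-2r\varepsilon\tau$. Letting $\tau\to0$, we get $\langle\mu_\varepsilon,D(\hat u,u)\rangle\ge-2r\varepsilon$. Together with Lemma 2 and (15), this gives
$$\langle\mu_\varepsilon,E(u)-\zeta_\varepsilon\rangle\ge-\varepsilon-2r\varepsilon-4Cr^2\qquad\forall\,u\in X.$$
Any cluster point of $(\zeta_\varepsilon,\mu_\varepsilon)$ as $\varepsilon\to0$ has the required properties. ∎

## V. PROOFS OF THE MAIN RESULTS

Call a direction $\xi=(y,u,\nu)$ *regular* if $u\in L^\infty$ and there is $v\in L^\infty$ such that
$$\operatorname*{ess\,sup}_{t}\ \operatorname{dist}\big(\bar u(t)+\delta u(t)+\delta^2v(t),U\big)=o(\delta^2). \tag{16}$$
We treat regular directions first and then approximate the others.

*Lemma 4:* Let $\xi$ be regular, let $v$ be as in (16), and put $a=\sum_ja_j$. There are $\omega\in\mathbb R^{1+k}$ and, for small $\delta>0$, controls $u_\delta\in\mathcal U$ with the following properties.

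(i) $u_\delta=\bar u+\delta u+\delta^2v+o(\delta^2)$ uniformly outside a set of measure $O(\delta)$. In particular, $\|u_\delta-\bar u\|_1=O(\delta)$.

(ii) $E(u_\delta)=E(\bar u)+\delta(d_0,d)+\delta^2\omega+o(\delta^2)$.

(iii) $\langle\mu,\omega\rangle=\frac12\Omega(\xi,\mu)+\int_0^1\mathcal H_u[t](v-au)\,dt$ for every $\mu$.

*Proof.* Let $\tilde u_\delta(t)$ be a measurable nearest point of $U$ to $\bar u(t)+\delta u(t)+\delta^2v(t)$. For small $\delta$ we have $\tilde u_\delta\in\mathcal U$ and $\delta a\le1$. Let $\tilde x_\delta$ be the solution, starting at $x_0$, of
$$\dot x=f_\delta(t,x):=f(x,\tilde u_\delta)+\delta\sum_ja_j\big(f(x,\hat u_j)-f(x,\tilde u_\delta)\big).$$
Define $\eta$ by $\eta(0)=0$ and
$$\dot\eta=f_x[t]\eta+f_u[t](v-au)+\tfrac12(y,u)^*f''[t](y,u)+\Delta f_x[t]y.$$
By (16) and Taylor's formula,
$$f_\delta(t,\bar x+\delta y+\delta^2\eta)=\dot{\bar x}+\delta\dot y+\delta^2\dot\eta+o(\delta^2)\quad\text{in }L^\infty.$$
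Gronwall's lemma gives $\tilde x_\delta=\bar x+\delta y+\delta^2\eta+o(\delta^2)$ uniformly.

Fix $\delta$ and split $[0,1]$ into $N$ equal intervals $I$. In each of them choose disjoint subintervals of lengths $\delta\int_Ia_j$, and let $B_j^N$ be the union of the $j$-th ones. Then $\chi_{B_j^N}\to\delta a_j$ weakly$^*$ in $L^\infty$. Let $u^N$ equal $\hat u_j$ on $B_j^N$ and $\tilde u_\delta$ elsewhere. The functions
$$t\mapsto\int_0^t\big(f(\tilde x_\delta,u^N)-f_\delta(s,\tilde x_\delta)\big)ds$$
are equi-Lipschitz and tend to zero pointwise, hence uniformly. By Gronwall's lemma, $\|x_{u^N}-\tilde x_\delta\|_\infty\le\delta^3$ for some $N$. Take this $u^N$ as $u_\delta$.

Then (i) holds, and (ii) holds with
$$\omega=G'(\bar x(1))\eta(1)+\tfrac12y(1)^*G''(\bar x(1))y(1).$$
Integrating $\frac d{dt}\langle p,\eta\rangle$ gives (iii). ∎

Given $w\in T^{(2)}_K(\bar z,d)$, put $\mathcal T=\{w\}\cup T_K^{\flat(2)}(\bar z,d)$ if $K$ is prox-regular at $\bar z$, and $\mathcal T=\{w\}$ otherwise.

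*Proposition 1:* Let $\xi$ be a regular critical direction and $w\in T^{(2)}_K(\bar z,d)$. There is a unit vector $\mu\in\Lambda(\xi)$ such that $Q(\xi,\mu)\ge\langle\lambda,w'\rangle$ for all $w'\in\mathcal T$.

*Proof. Step 1: separation.* Choose $\delta_i\to0+$ and $w_i\to w$ with $\bar z+\delta_id+\delta_i^2w_i\in K$. Let $u_i=u_{\delta_i}$ be given by Lemma 4, and set
$$r_i=\delta_i^{3/2},\qquad c_i=\varphi(\bar x(1))-\delta_i^3,\qquad S_i=(-\infty,c_i]\times K,$$
$$z_i=\big(c_i+\delta_id_0,\ \bar z+\delta_id+\delta_i^2w_i\big)\in S_i.$$
Let $X_i$ be the closed ball of $\mathcal U$ with center $u_i$ and radius $r_i$. By local minimality, $E(X_i)\cap S_i=\emptyset$ for large $i$.

Theorem 3, applied at $z_i$, provides $\zeta_i=(\zeta_i^0,\zeta_i^1)\in S_i$ and unit vectors $\mu_i=(\alpha_i,\lambda_i)\in N_{S_i}(\zeta_i)$. Since $E(u_i)-z_i=O(\delta_i^2)$, (11) gives $\zeta_i-z_i=O(r_i)$. Passing to a subsequence, we may assume that $\mu_i\to\mu=(\alpha,\lambda)$.

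We have $\alpha_i\ge0$, $\lambda_i\in N_K(\zeta_i^1)$ and $\zeta_i^1=\bar z+\delta_id+o(\delta_i)$. Hence $\alpha\ge0$ and $\lambda\in N_K(\bar z;d)$. If $d_0<0$, then $\zeta_i^0<c_i$ and $\alpha_i=0$ for large $i$. So $\alpha d_0=0$ in all cases.

Define
$$\kappa_i=\delta_i^{-2}\big\langle\mu_i,\zeta_i-E(\bar u)-\delta_i(d_0,d)\big\rangle.$$
The first inequality in (12) gives $\kappa_i\ge\langle\lambda_i,w_i\rangle-\delta_i$.

Let $u'\in\mathcal U$ and $\tau\in[0,1]$ satisfy $\tau\|u'-u_i\|_1\le r_i$. By Lemmas 2 and 3, some point of $E(X_i)$ lies within $Cr_i^2$ of $E(u_i)+\tau D(u_i,u')$. Since $r_i^2=\delta_i^3$, the second inequality in (12) and Lemma 4(ii) give
$$\kappa_i\le\langle\mu_i,\omega\rangle+\tau\delta_i^{-2}\langle\mu_i,D(u_i,u')\rangle+o(1), \tag{17}$$
where $o(1)$ does not depend on $u'$ or $\tau$. The choice $\tau=0$ shows that $(\kappa_i)$ is bounded. We may therefore assume that $\kappa_i\to\kappa\ge\langle\lambda,w\rangle$.

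Suppose that $K$ is prox-regular at $\bar z$, and let $w'\in T^{\flat(2)}_K(\bar z,d)$. There are points
$$z_i'=\big(c_i+\delta_id_0,\ \bar z+\delta_id+\delta_i^2w'+o(\delta_i^2)\big)\in S_i,$$
and $z_i'-\zeta_i=O(r_i)$. By (5) and the convexity of $(-\infty,c_i]$, we have $\langle\mu_i,z_i'-\zeta_i\rangle\le O(\delta_i^3)$. Dividing by $\delta_i^2$ gives $\langle\lambda,w'\rangle\le\kappa$. In all cases, then,
$$\kappa\ge\langle\lambda,w'\rangle\qquad\forall\,w'\in\mathcal T. \tag{18}$$

*Step 2: first-order conditions.* Fix $u'\in\mathcal U$ and take $\tau=\delta_i^{7/4}$, which is allowed for large $i$. Multiply (17) by $\delta_i^{1/4}$ and let $i\to\infty$. By Lemma 2,
$$0\le\langle\mu,D(\bar u,u')\rangle=\int_0^1\big(\mathcal H(\bar x,u',p)-\mathcal H(\bar x,\bar u,p)\big)dt.$$
Choosing for $u'(t)$ a measurable minimizer of $\mathcal H(\bar x(t),\cdot,p(t))$ on $U(t)$, we obtain (7).

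Next take $u'=\bar u$ and $\tau=\delta_i^{3/4}$, which is allowed for large $i$ by Lemma 4(i). Lemmas 2 and 4 give $D(u_i,\bar u)=-\delta_i(d_0,d)+O(\delta_i^2)$. Multiplying (17) by $\delta_i^{1/4}$ again, we find $\alpha d_0+\langle\lambda,d\rangle\le0$. By Lemma 1, equality holds and $\mathcal H_u[t]u(t)=0$ a.e. Thus $\mu\in\Lambda(\xi)$.

*Step 3: the curvature of $U$.* Let $b\in L^\infty$ satisfy $v(t)+b(t)\in T^2(t)$ a.e. Let $u_i'(t)$ be a measurable nearest point of $U(t)$ to $u_i(t)+\delta_i^2b(t)$, and write
$$u_i'=u_i+\delta_i^2(b+\varrho_i).$$
Since $u_i(t)\in U(t)$, we have $|\varrho_i|\le|b|$. By Lemma 4(i), outside a set of measure $O(\delta_i)$,
$$|\varrho_i(t)|\le\delta_i^{-2}\operatorname{dist}\big(\bar u+\delta_iu+\delta_i^2(v+b),U(t)\big)+o(1).$$
The right side tends to zero a.e., because $U(t)$ and $U$ coincide near $\bar u(t)$. Hence $\varrho_i\to0$ in $L^1$, and
$$\delta_i^{-2}D(u_i,u_i')\to\int_0^1M_{\bar u}f_u[t]b\,dt.$$
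Since $\|u_i'-u_i\|_1=O(\delta_i^2)$, we may use (17) with $u'=u_i'$ and $\tau=1$. Lemma 4(iii) and Step 2 then give
$$\kappa\le\frac12\Omega(\xi,\mu)+\int_0^1\mathcal H_u[t]\big(v(t)+b(t)\big)dt. \tag{19}$$
Note that $\mu$ and $\kappa$ do not depend on $b$.

The map $T^2$ has closed values. Its graph is measurable, since its definition may be restricted to rational $\delta$. Let $(v_j)$ be a pointwise dense sequence of its measurable selections. Among $0$ and those vectors $v_j(t)-v(t)$, $j\le N$, whose norm is at most $N$, let $b_N(t)$ be the first that minimizes $\mathcal H_u[t]b$. Then $\mathcal H_u[t](v+b_N)$ decreases to $\Upsilon(u,p)$ a.e. By (19) and monotone convergence, $\kappa\le Q(\xi,\mu)$. Together with (18), this proves the proposition. ∎

Extending a quadratic inequality by density is a familiar step, see for instance [3]. For an arbitrary target the approximation must preserve $y(1)$ exactly, and for an arbitrary $U$ it cannot rely on adding tangent vectors. Multiplication by a scalar function meets both requirements.

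*Lemma 5:* Let $\xi=(y,u,\nu)$ be a direction with $T^2(t)\ne\emptyset$ a.e. There are measurable $\theta_N\ge0$ with $\theta_N\to1$ a.e. and $\|\theta_N\|_\infty\to1$ such that the directions $\xi_N=(y_N,\theta_Nu,\nu)$ are regular and $y_N(1)=y(1)$.

*Proof.* Let $v$ be a measurable selection of $T^2$. The measurable functions
$$\epsilon_j(t)=\sup_{0<\delta\le1/j}\delta^{-2}\operatorname{dist}\big(\bar u(t)+\delta u(t)+\delta^2v(t),U\big)$$
tend to zero a.e. By Egorov's theorem, there are increasing sets $A_N$, with union of full measure, on each of which $u$ and $v$ are bounded and $\epsilon_j\to0$ uniformly.

Let $\Phi$ be the transition matrix of $\dot y=f_x[t]y$, and put $\gamma(t)=\Phi(1,t)f_u[t]u(t)$. The subspaces
$$Y_N=\Big\{\int_{A_N}\theta\gamma\,dt:\theta\in L^\infty([0,1],\mathbb R)\Big\}\subset\mathbb R^n$$
increase with $N$, so they equal a fixed subspace $Y$ for $N\ge N_0$. Choose a linear map $\mathcal J:Y\to L^\infty$ whose values vanish outside $A_{N_0}$ and satisfy $\int_0^1(\mathcal J\beta)\gamma\,dt=\beta$.

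The vectors $\beta_N=\int_{[0,1]\setminus A_N}\gamma\,dt$ tend to zero. They belong to $Y$, being limits of $\int_{A_{N'}\setminus A_N}\gamma\,dt$ as $N'\to\infty$. Put
$$\theta_N=\chi_{A_N}+\mathcal J\beta_N.$$
Then $\|\theta_N-\chi_{A_N}\|_\infty\to0$ and $\int_0^1\theta_N\gamma\,dt=\int_0^1\gamma\,dt$. The last equality means that $y_N(1)=y(1)$.

For large $N$, the function $\theta_N$ takes values in $[0,2]$ and vanishes outside $A_N$. If $2\delta\le1/j$, then
$$\operatorname{dist}\big(\bar u+\delta\theta_Nu+\delta^2\theta_N^2v,U\big)\le4\delta^2\epsilon_j\chi_{A_N}.$$
Hence $\xi_N$ satisfies (16) with $\theta_N^2v$ in place of $v$. ∎

**Proof of Theorem 1.** Let $\xi_N$ be given by Lemma 5. These directions are critical and have the same $d$, $\Lambda$ and $\mathcal T$ as $\xi$. Let $\mu_N=(\alpha_N,\lambda_N)\in\Lambda(\xi)$ be the unit vectors provided by Proposition 1. We may assume that $\mu_N\to\mu\in\Lambda(\xi)$. Write
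$$Q(\xi,\mu)=P(\xi,\mu)+\int_0^1q_\mu\,dt,\qquad P(\xi,\mu):=\frac12\Omega(\xi,\mu)-\frac12\int_0^1u^*\mathcal H_{uu}[t]u\,dt.$$
Since $\theta_Nu\to u$ in $L^2$ and $y_N\to y$ uniformly, the linear forms $P(\xi_N,\cdot)$ converge to $P(\xi,\cdot)$. By (4) and Proposition 1,
$$\langle\lambda_N,w'\rangle\le P(\xi,\mu_N)+\int_0^1\theta_N^2\,q_{\mu_N}\,dt+o(1)\qquad\forall\,w'\in\mathcal T. \tag{20}$$
So far we have used only that $T^2(t)\ne\emptyset$ a.e.

For fixed $t$, the function $\mu\mapsto q_\mu(t)$ is an infimum of linear forms. It is therefore upper semicontinuous, positively homogeneous and superadditive. If the functions $q_{\mu_N}$ have a common integrable majorant, Fatou's lemma gives
$$\limsup_{N\to\infty}\int_0^1\theta_N^2\,q_{\mu_N}\,dt\le\int_0^1q_\mu\,dt,$$
and (20) yields $Q(\xi,\mu)\ge\langle\lambda,w'\rangle$ for all $w'\in\mathcal T$.

Now let $v\in V^2(\bar u,u)$. A constant multiple of $|f_u[t]v(t)|+|u(t)|^2$ is such a majorant. Finally, by Lemma 1,
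$$-\tfrac12u^*\mathcal H_{uu}[t]u\le\Upsilon(u,p)\le\langle p,f_u[t]v\rangle, \tag{21}$$
so $\Upsilon(u,p)$ is integrable. ∎

**Proof of Theorem 2.** Inequality (20) is still available. If $\sup_N\int_0^1q_{\mu_N}dt=+\infty$, the supremum in the theorem is $+\infty$. Otherwise, since $q_{\mu_N}\ge0$ and $\|\theta_N\|_\infty\to1$, (20) gives $\langle\lambda_N,w\rangle\le Q(\xi,\mu_N)+o(1)$. This proves the first assertion.

The set $\Gamma=\Lambda^c(\xi)\cup\{0\}$ is a convex cone containing all the unit vectors $\mu_N$. Let $\tilde\mu\ne0$ lie in its relative interior. There is $c>0$ such that $\tilde\mu-c\mu_N\in\Gamma$ for all $N$. By superadditivity and Lemma 1,
$$q_{\tilde\mu}\ge c\,q_{\mu_N}+q_{\tilde\mu-c\mu_N}\ge c\,q_{\mu_N}\quad\text{a.e.}$$
If $q_{\tilde\mu}$ is integrable, then $q_{\tilde\mu}/c$ is a common integrable majorant, and we conclude as in the previous proof. If not, then $Q(\xi,\tilde\mu)=+\infty$ and $\tilde\mu$ is the required multiplier. ∎

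**Proof of Corollary 1.** Here $\bar z=0$, the set $K$ is a convex cone, and $d\in K$. Hence $0\in T^{(2)}_K(0,d)$ and
$$\overline{co}\,N_K(0;d)\subset N_K(0)=[0,\infty)^{k_1}\times\mathbb R^{k_2}.$$
If $T^2(t)\ne\emptyset$ a.e., apply Theorem 2 with $w=0$.

Otherwise, Theorem 1 for the zero direction gives $\mu\ne0$ satisfying (7), with $\alpha\ge0$ and $\lambda\in N_K(0)$. Then $\alpha d_0+\langle\lambda,d\rangle\le0$. By Lemma 1, $\Upsilon(u,p)$ has an integrable minorant. It equals $+\infty$ on a set of positive measure, so its integral is $+\infty$.

The last assertion follows from (21). ∎

## VI. CONCLUSIONS

The second-order condition of [12] needs neither a constraint qualification nor a uniform estimate on the critical direction. For directions with an integrable second-order tangent to $U$, it extends to every closed target, with a limiting normal as multiplier and one second-order contingent vector to the target at a time. Examples 2 and 3 show that the different roles of $U$ and $K$ in the statement cannot be avoided in general.

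Some limitations remain. State constraints are not treated, and Theorem 1 says nothing about a direction for which $T^{(2)}_K(\bar z,d)$ is empty. Moreover, if both $\mu$ and $-\mu$ belong to $\Lambda(\xi)$, then one of them satisfies (10) automatically. That case calls for conditions of another kind, such as the index conditions of [1].

## REFERENCES

[1] Arutyunov A. and Pereira F.L., *Second-order necessary optimality conditions for problems without a priori normality assumptions*, Math. Oper. Res., **31** (2006), 1–12.

[2] Aubin J.-P. and Frankowska H., SET-VALUED ANALYSIS, Birkhäuser, 1990.

[3] Bonnans J.F. and Osmolovskii N.P., *Second-order analysis of optimal control problems with control and initial-final state constraints*, J. Convex Anal., **17** (2010), 885–913.

[4] Bonnans J.F. and Shapiro A., PERTURBATION ANALYSIS OF OPTIMIZATION PROBLEMS, Springer, 2000.

[5] Bressan A., *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim., **45** (2007), 2054–2064.

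[6] Clarke F., *Necessary conditions in dynamic optimization*, Mem. Amer. Math. Soc., **173** (2005), no. 816.

[7] Clarke F.H. and Ledyaev Yu.S., *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc., **344** (1994), 307–324.

[8] Daneš J., *A geometric theorem useful in nonlinear functional analysis*, Boll. Un. Mat. Ital., **6** (1972), 369–375.

[9] Deng L., *Second order necessary conditions for optimal control problems with endpoints-constraints and convex control-constraints*, arXiv:2011.02618.

[10] Deng L. and Zhang X., *Second order necessary conditions for endpoints-constrained optimal control problems on Riemannian manifolds*, arXiv:2007.05178.

[11] Ekeland I., *On the variational principle*, J. Math. Anal. Appl., **47** (1974), 324–353.

[12] Frankowska H., *On second-order necessary conditions in optimal control of problems with mixed final point constraints*, Proceedings of the 58th IEEE Conference on Decision and Control, Nice, 2019, hal-02325705.

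[13] Frankowska H. and Osmolovskii N.P., *Second-order necessary conditions for a strong local minimum in a control problem with general control constraints*, Appl. Math. Optim., **80** (2019), 135–164.

[14] Frankowska H. and Osmolovskii N.P., *Distance estimates to feasible controls for systems with final point constraints and second order necessary optimality conditions*, Systems Control Lett., **144** (2020).

[15] Gfrerer H., Ye J.J. and Zhou J., *Second-order optimality conditions for non-convex set-constrained optimization problems*, Math. Oper. Res., **47** (2022), arXiv:1911.04076.

[16] Ioffe A.D., *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647.

[17] Motta M., Palladino M. and Rampazzo F., *Minimizers that are not impulsive minimizers and higher order abnormality*, arXiv:2603.11302.

[18] Osmolovskii N.P., *Necessary second-order conditions for a weak local minimum in a problem with endpoint and control constraints*, J. Math. Anal. Appl., **457** (2018), 1613–1633.

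[19] Rockafellar R.T. and Wets R.J.-B., VARIATIONAL ANALYSIS, Springer, 1998.

[20] Vinter R.B., OPTIMAL CONTROL, Birkhäuser, 2000.

[21] Warga J., *A second-order condition that strengthens Pontryagin's maximum principle*, J. Differential Equations, **28** (1978), 284–307.
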